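# The Price of Mixing: Optimal Regularizers for Average-Reward $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward a policy that mixes in $m$ steps makes the average-reward Bellman operator contract and makes greedy policies explore. When the regularization bias must be at most $\varepsilon$, however, the known contraction horizon grows like $\varepsilon^{-(m-1)}$. We determine the best possible trade-off. First, no choice of state-wise regularizer helps. On any MDP of diameter $D$, a bias of $\varepsilon$ forces every policy with action probabilities above $2(D+1)\varepsilon$ to be the regularized optimum for some reward in $[0,1]$, and the exponent $m-1$ is unavoidable. Second, we give a reward-agnostic regularizer, the persistent floor, for which the exponent is one. With $H$ bounding the span of the optimal relative values and a constant Doeblin weight, it yields stationary policies with relaxation time $O(m(m+H)/\varepsilon)$. With one bit of memory it yields a global span contraction with horizon $O((m+H)/\varepsilon)$. Both mixing bounds are optimal up to universal constants, even among policies designed with knowledge of the reward. Annealing the floor gives an on-policy $Q$-learning algorithm whose behavior becomes $\varepsilon$-optimal after $\tilde O(\varepsilon^{-3})$ transitions, for every $m$. We also show that an ordinary behavior-cloning penalty escapes the exponential lower bound.

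## 1 Introduction

Many analyses of average-reward reinforcement learning assume that every policy mixes rapidly. Roger, Bodmer, Qian and Riviere (2026) assume this of a single known policy $\mu$ and regularize toward it. If the regularized greedy policies satisfy $\pi\ge\gamma\mu$, then $m$ Bellman updates contract by an amount proportional to $\gamma^{m-1}$. Every state–action pair is also visited at a rate proportional to $\gamma^m$.

These guarantees weaken quickly when the target is the unregularized objective. A bias of $\varepsilon$ calls for $\gamma$ of order $\varepsilon$, and their single-trajectory sample complexity then scales as $\varepsilon^{-(4m-1)}$. A similar power appears in the analysis of on-policy discounted $Q$-learning by Nanda and Chen (2026). It is not evident whether the power comes from the proofs, from the choice of regularizer, or from the problem. We therefore ask:

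> *How much of the mixing of one policy can be kept at bias $\varepsilon$, and which regularizer keeps the most?*

We answer with matching upper and lower bounds. The contributions are as follows.

- **A barrier for all state-wise regularizers.** On every MDP, a state-wise regularizer with small bias cannot exclude any sufficiently soft policy (Theorem 1). Up to a polynomial rescaling of the bias, it guarantees no more than uniform dithering. The exponent $m-1$ is therefore tight for the whole class (Corollary 1).
- **An optimal regularizer.** We replace domination of action probabilities by domination of flows (Lemma 1). The resulting regularizer has contraction and coverage linear in $\gamma$ (Theorem 2). It attains the optimal trade-off for stationary policies and for controllers with memory, and these two trade-offs differ by a factor $m$ (Theorem 3).
- **Learning with vanishing regularization.** A schedule $\gamma_j\propto 1/j$ gives a model-free on-policy algorithm with sample complexity $\tilde O(\varepsilon^{-3})$ for the original objective (Theorem 4).
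- **Further instances.** A forward KL penalty preserves mixing polynomially once it is evaluated on the states of the reference policy (Theorem 5). In any communicating MDP, every occupancy measure is $\varepsilon$-close to one whose lazy chain relaxes in time $O(D^2/\varepsilon)$ (Corollary 2).

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Average-Reward MDPs

The state and action sets $\mathcal S,\mathcal A$ are finite, with at least two elements each. Rewards $r(s,a)$ lie in $[0,1]$. We write $P$ for the transition matrix from $\mathcal S\times\mathcal A$ to $\mathcal S$, $P_\pi$ for the state kernel of a stationary policy $\pi$, and $\|f\|_{\rm sp}=\max f-\min f$. Except in Section 5.2, we use the mixing assumption of Roger et al. (2026).

**Assumption 1 (Mixing reference policy).** There are a full-support policy $\mu$, an integer $m\ge1$, a number $\beta\in(0,1]$ and a full-support $\nu\in\Delta(\mathcal S)$ such that every row of $PP_\mu^{m-1}$ is at least $\beta\nu$.

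Every row of $P_\mu^k$ is then at least $\beta\nu$ for $k\ge m$. Put $(x\otimes\mu)(s,a)=x(s)\mu(a|s)$, $\eta=\nu\otimes\mu$ and $\eta_{\min}=\min\eta$.

The MDP is communicating, so the optimal gain $\rho^*=\rho^*(r)$ satisfies $\rho^*+h(s)=\max_a(r+Ph)(s,a)$ for some $h$ (Puterman, 1994). Let $H$ be any upper bound on the span of one such $h$. The diameter $D$ is the largest, over pairs of states, of the least expected travel time from one to the other. One may always take $H=D$ (Bartlett and Tewari, 2009).

For $d\in\Delta(\mathcal S\times\mathcal A)$, let $\bar d$ be its state marginal. The occupancy measures form the polytope $\mathcal D=\{d:\bar d=dP\}$, and $\rho^*=\max_{d\in\mathcal D}\langle d,r\rangle$. A positive $d\in\mathcal D$ is the stationary law of the policy $\pi_d(a|s)=d(s,a)/\bar d(s)$. The gaps $c(s,a)=\rho^*+h(s)-(r+Ph)(s,a)$ satisfy

$$0\le c\le 1+H,\qquad \rho^*-\langle d,r\rangle=\langle d,c\rangle\quad(d\in\mathcal D).\tag{1}$$

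A *controller* is a time-homogeneous policy with a finite memory. Its state and memory form a Markov chain, the closed loop. A policy or controller is *$\varepsilon$-optimal* if its gain is at least $\rho^*-\varepsilon$ from every start.

For a kernel $K$, let $t_{\rm mix}(K)$ be the first $t$ at which all rows of $K^t$ are within total variation $1/4$ of a stationary law. Let $\sigma(K)$ be the spectral radius of $K$ on functions modulo constants, and let $t_{\rm rel}(K)=1/(1-\sigma(K))$. Since $K^{t_{\rm mix}}$ halves spans, $t_{\rm rel}\le 2t_{\rm mix}$.

### 2.2 State-Wise Regularizers

Following Geist et al. (2019), a *state-wise regularizer* is a family $\Omega=(\Omega_s)$ of closed, strictly convex functions on $\Delta(\mathcal A)$, each finite at some full-support distribution. The temperature is absorbed into $\Omega_s$. The family may depend arbitrarily on $P$ and $\mu$, but not on $r$. Define

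$$\Omega_s^*(q)=\max_{u\in\Delta(\mathcal A)}\{\langle u,q\rangle-\Omega_s(u)\},\qquad \mathcal T_\Omega Q=r+P\,\Omega^*(Q),$$

where $\Omega^*(Q)(s)=\Omega_s^*(Q_s)$ and $Q_s=Q(s,\cdot)$.

We use the following facts from Roger et al. (2026, Remark F.1 and Appendix G.3). Each $\Omega_s^*$ is differentiable, and its gradient is the maximizing distribution. The equation $\mathcal T_\Omega Q=Q+\rho\mathbf 1$ has a solution. Its gain $\rho=\rho_\Omega(r)$ is unique and is the best regularized gain of a stationary policy. It is attained by the *regularized optimal policy* $\pi_s=\nabla\Omega_s^*(Q_s)$.

The Jacobian of $\mathcal T_\Omega$ at a solution is the state–action kernel of this $\pi$, which has the same nonzero eigenvalues as $P_\pi$. Hence no span-contraction factor of $\mathcal T_\Omega^k$, even a local one, is below $\sigma(P_\pi)^k$.

We measure the cost of regularization by

$$\operatorname{bias}(\Omega)=\sup_{r\in[0,1]^{\mathcal S\times\mathcal A}}\{\rho^*(r)-\rho_\Omega(r)+\rho_\Omega(0)\}.$$

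The last term removes additive constants and is zero for divergences to $\mu$. Defining bias through the true gain of the regularized optimal policy changes our lower bounds only by a logarithmic factor in $\varepsilon$ (Remark A.1).

## 3 The Trade-Off Between Bias and Mixing

The results of this section are proved in Appendix A.

### 3.1 Limits of State-Wise Regularization

**Theorem 1 (Every soft policy is a regularized optimum).** Let $\Omega$ be a state-wise regularizer with $\operatorname{bias}(\Omega)\le\varepsilon$. Let $\pi$ be any stationary policy with

$$\min_{s,a}\pi(a|s)>2(D+1)\varepsilon .$$

Then $\pi$ is the unique regularized optimal policy for some reward with values in $[0,1]$.

The condition on $\pi$ does not involve $\mu$. Any mixing or coverage property that $\Omega$ guarantees for all rewards must already hold for every policy above this threshold.

Conversely, restrict the negative entropy to action probabilities of at least $\varepsilon/(2|\mathcal A|(D+1))$. By (1), its bias is at most $\varepsilon$ at a small enough temperature. Thus, on every MDP, a uniform floor is as good as the best state-wise regularizer, up to a factor $O(|\mathcal A|D^2)$ in the bias.

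**Corollary 1 (The exponent $m-1$ is unavoidable).** For each $m\ge2$ there is a transition kernel with $2(m-1)$ states, two actions and $D\le3m$ that satisfies Assumption 1 with $\beta=1/4$ and has the following property. If $\operatorname{bias}(\Omega)\le\varepsilon\le 1/(14m)$, then for some reward in $[0,1]$ the regularized optimal policy $\pi$ has

$$t_{\rm rel}(P_\pi)\ge(7m\varepsilon)^{-(m-1)},$$

and visits some state–action pair with frequency at most $(7m\varepsilon)^{m-1}$.

### 3.2 Mixing Properties of the Persistent Floor

The condition $\pi\ge\gamma\mu$ loses a factor $\gamma$ at each step of a reference trajectory. We ask instead that the occupancy measure contain a fixed fraction of whole reference trajectories, started from the learner's own states.

**Lemma 1 (Flow domination).** Let $d\in\mathcal D$ be positive, and suppose that for some $\kappa>0$,

$$d\ \ge\ \kappa\sum_{k=0}^{m-1}(\bar dP_\mu^k)\otimes\mu .$$

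Then $t_{\rm rel}(P_{\pi_d})\le 2m/(\kappa\beta)$. Moreover, for every $n$ and every $f$ with mean zero under $\bar d$,

$$\|P_{\pi_d}^nf\|_{L^2(\bar d)}\le2\Big(1-\frac{\kappa\beta}{2m}\Big)^n\|f\|_{L^2(\bar d)}.$$

Neither chain needs to be reversible or lazy. The hypothesis is linear in $d$, and one bit of memory is enough to enforce it.

**Definition 1 (Persistent floor).** Fix $\gamma\in(0,1]$ and $\ell\ge1$, and put $\lambda=1-1/\ell$. A bit $b_t$ evolves independently of the environment. At each step it is kept with probability $\lambda$, and is otherwise *refreshed* by an independent Bernoulli$(\gamma)$ draw. Let $\Gamma$ be its transition matrix.

- A *floored controller* plays $\mu$ when $b_t=1$ and a stationary policy of its choice when $b_t=0$.
- For a pair of tables $Q=(Q^0,Q^1)$, let $V^0(s)=\max_aQ^0(s,a)$ and $V^1(s)=\langle\mu_s,Q^1_s\rangle$. The *floored Bellman operator* is
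$$(\mathcal T_{\gamma,\ell}Q)^b=r+P\sum_{b'}\Gamma(b'|b)V^{b'} .$$
- With $R=\ell^{-1}\sum_{k\ge0}\lambda^kP_\mu^k$, the *floored polytope* is
$$\mathcal D_{\gamma,\ell}=\{d\in\mathcal D:\ d\ge\gamma\,(\bar dR)\otimes\mu\}.$$

The polytope is exactly the set of stationary state–action laws of floored controllers (Lemma A.1). Its indicator is a convex regularizer on occupancy measures that does not depend on the reward. For $\ell=1$ it is the usual floor $\pi\ge\gamma\mu$.

**Theorem 2 (Mixing properties of the persistent floor).** Let $\ell\ge2m$.

(i) *Contraction.* For all $Q,Q'$,
$$\|\mathcal T_{\gamma,\ell}^{2m}Q-\mathcal T_{\gamma,\ell}^{2m}Q'\|_{\rm sp}\le\Big(1-\frac{\beta\gamma m}{2\ell}\Big)\|Q-Q'\|_{\rm sp}.$$
Every floored controller has $t_{\rm mix}\le8\ell/(\beta\gamma)$.

(ii) *Coverage.* Let the actions at times with $b_t=0$ follow any non-anticipating rule. For $n\ge m+\ell$, the law of $(s_{t+n},a_{t+n})$ given the history at time $t$ is at least $\beta\gamma\eta/4$.

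(iii) *Stationary policies.* Every $d\in\mathcal D_{\gamma,\ell}$ satisfies $d\ge\beta\gamma\eta/2$ and $t_{\rm rel}(P_{\pi_d})\le4m\ell/(\beta\gamma)$.

(iv) *Bias.* The equation $\mathcal T_{\gamma,\ell}Q=Q+\rho_{\gamma,\ell}\mathbf 1$ has a solution, unique up to an additive constant. Its greedy controller has gain
$$\rho_{\gamma,\ell}=\max_{d\in\mathcal D_{\gamma,\ell}}\langle d,r\rangle\ \ge\ \rho^*-\gamma\Big(1+\frac H\ell\Big).$$

Take $\gamma=\varepsilon/2$ and $\ell=\max\{2m,H\}$. The greedy controller and the stationary policy with the same occupancy measure are then both $\varepsilon$-optimal. They satisfy, respectively,

$$t_{\rm mix}\le\frac{32(m+H)}{\beta\varepsilon}\qquad\text{and}\qquad t_{\rm rel}\le\frac{16\,m(m+H)}{\beta\varepsilon}.\tag{2}$$

Neither bound involves $|\mathcal S|$, $|\mathcal A|$ or $\eta_{\min}$. On the MDP of Corollary 1 they are $O(m/\varepsilon)$ and $O(m^2/\varepsilon)$ for all rewards.

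The stationary policy plays $\mu$ at state $s$ with weight at least $\gamma(\bar dR)(s)/\bar d(s)$. This weight is large at states that $\mu$ would reach but the learner rarely visits. It changes with the reward, which is how the construction avoids Theorem 1.

### 3.3 Optimality

**Theorem 3 (Matching lower bounds).** Let $m\ge3$, $H\ge0$ and $0<\varepsilon\le1/8$. There is a two-action MDP satisfying Assumption 1 with $\beta=1/2$ and $\|h\|_{\rm sp}=H$ in which:

(i) every $\varepsilon$-optimal controller, with any finite memory, has $t_{\rm mix}\ge\dfrac{m+H}{32\varepsilon}$;

(ii) every $\varepsilon$-optimal stationary policy has $t_{\rm rel}\ge\dfrac{m(m+H)}{64\varepsilon}$.

For constant $\beta$, both bounds in (2) are therefore tight. In the worst case the first bit of memory saves a factor $m$, and further memory or knowledge of the reward saves only a constant.

## 4 Algorithm and Finite-Time Analysis

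Roger et al. (2026) leave open how to send the regularization to zero during learning. For the persistent floor, the schedule $\gamma_j\propto1/j$ works. We combine it with their epoch structure and with the recursive sampling of Lee, Bravo and Cominetti (2025).

Fix a number of epochs $J$ and a failure probability $\delta\in(0,1)$. With $C_0=1500$, set

$$n_j=j+4\ell,\qquad\gamma_j=\frac{4\ell}{n_j},\qquad\iota=\log\frac{7n_J|\mathcal S||\mathcal A|}{\delta},\qquad B_j=\Big\lceil\frac{2C_0^2\iota^2n_J^2}{n_j}\Big\rceil .$$

Let $\Gamma_j$ be the bit kernel with parameters $(\gamma_j,\ell)$.

**Algorithm 1 (Annealed persistent $Q$-learning).** Set $U_0=0$ and $Q_1^0=Q_1^1=r$. For $j=1,\dots,J$:

1. Form $V_j$ from $Q_j$ as in Definition 1. Put $U_j=\Gamma_jV_j$ and $z_j=U_j-U_{j-1}$. Let $\pi_j$ be a deterministic greedy policy for $Q_j^0$.
2. Continue the trajectory with the floored controller given by $\pi_j$ and $\Gamma_j$, until every pair has been visited $B_j$ times in this epoch.
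3. For $b\in\{0,1\}$, set $Q_{j+1}^b=Q_j^b+\widehat P_jz_j^b$. Here $(\widehat P_jz)(s,a)$ averages $z$ over the first $B_j$ successors of $(s,a)$ in the epoch.

The algorithm stores $O(|\mathcal S||\mathcal A|)$ numbers and uses no resets.

**Theorem 4 (Annealed persistent $Q$-learning).** Let $\ell\ge\max\{20m/\beta,H\}$ and $J\ge(m/\beta)^2$. With probability at least $1-\delta$:

(i) for every $j\le J$, both $\pi_j$ and the controller used in epoch $j$ are $(2000\,\ell/j)$-optimal;

(ii) the $J$ epochs take $O\big(\iota^2n_J^3/(\beta\eta_{\min})\big)$ transitions.

In particular, for $\varepsilon\le\beta/m$ and the smallest admissible $\ell$, the greedy policy and the behavior are $\varepsilon$-optimal after
$$\tilde O\Big(\frac{(m/\beta+H)^3}{\beta\,\eta_{\min}\,\varepsilon^3}\Big)$$
transitions.

The proof is in Appendix B. With $\widehat P_j=P$ it also shows that annealed $Q$-iteration has policy error $O((m/\beta+H)/j)$ after $j$ sweeps.

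## 5 Further Instances

Both results of this section are proved in Appendix C.

### 5.1 Behavior Cloning

The state-wise forward KL regularizer weights $\mathrm{KL}(\mu_s\|\pi_s)$ by the state distribution of $\pi$, so Corollary 1 applies to it. A behavior-cloning loss on reference data weights the same divergence by the state distribution of $\mu$. Writing $d_\pi$ for the occupancy measure of a full-support $\pi$, the objective is

$$F_\tau(\pi)=\langle d_\pi,r\rangle-\tau\sum_s\bar d_\mu(s)\,\mathrm{KL}(\mu_s\|\pi_s).$$

**Theorem 5 (Cloning preserves mixing).** Let $\tau\in(0,1]$ and $\alpha=\beta\eta_{\min}$. For every reward, every critical point $\pi$ of $F_\tau$ satisfies

$$d_\pi\ge\frac{\tau\alpha^2}{4m^2}\,d_\mu,\qquad t_{\rm rel}(P_\pi)\le\frac{8m^4}{\tau\beta\alpha^3}.$$

A maximizer of $F_\tau$ exists and is $\tau\big(1+\log\frac{1+H}{\tau}\big)$-optimal.

On the MDP of Corollary 1, $1/\alpha=O(m^3)$. There, changing only the weights in the penalty takes the worst-case relaxation time from exponential to polynomial in $m$.

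### 5.2 Communicating MDPs Without a Reference Policy

**Corollary 2 (Every occupancy measure nearly mixes).** Consider any communicating MDP, with diameter $D$. For every $d\in\mathcal D$ and $\varepsilon\in(0,1]$ there is a positive $d'\in\mathcal D$ with

$$\|d-d'\|_{\rm TV}\le\varepsilon,\qquad t_{\rm rel}\Big(\frac{I+P_{\pi_{d'}}}2\Big)\le\frac{3200\,D^2}{\varepsilon}.$$

The whole occupancy measure is approximated, so the statement also applies to several rewards at once and to Lipschitz nonlinear objectives.

## 6 Related Work

*Table 1. Relaxation or mixing time at bias $\varepsilon$, for constant $\beta$. The first row evaluates the floor of Roger et al. at $\gamma=\varepsilon/(1+H)$.*

| Result | Class | Time |
|---|---|---|
| Roger et al. (2026) | floor $\pi\ge\gamma\mu$ | $O\big(m((1+H)/\varepsilon)^{m-1}\big)$ |
| **Corollary 1** | all state-wise regularizers | at least $(7m\varepsilon)^{-(m-1)}$ |
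| **Theorems 2 and 3** | stationary policies | $\Theta(m(m+H)/\varepsilon)$ |
| **Theorems 2 and 3** | controllers with memory | $\Theta((m+H)/\varepsilon)$ |
| Olesker-Taylor and Zanetti (2021) | lazy chains on undirected graphs | $O(D^2/\varepsilon)$ |
| **Corollary 2** | lazy chains in communicating MDPs | $O(D^2/\varepsilon)$ |

**Limits of regularization.** Combination locks show that myopic exploration can be exponentially slow; see Dann et al. (2022). The MDP of Corollary 1 is a lock that the reference policy opens quickly. Constructing a reward for which a given policy is regularized-optimal is standard in inverse reinforcement learning (Geist et al., 2019; Jeon et al., 2021). What Theorem 1 adds is that small bias alone keeps this reward in $[0,1]$. Huang et al. (2026) show that a weak KL penalty can fail to prevent loss of coverage in post-training. Wołczyk et al. (2024) compare cloning and on-policy penalties empirically.

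**Persistent exploration.** Following an exploratory option for a random duration is the idea of Dabney et al. (2021), who study its cover time. Even-Dar et al. (2005) use a mixing policy as an approximate reset, and Shani et al. (2019) build independent exploration noise into the Bellman operator. The persistent floor draws on all three. To our knowledge, its contraction bound, its form as a constraint on stationary policies, and its optimality are new.

**Fastest mixing.** Corollary 2 extends the total-variation form of the almost-mixing theorem of Olesker-Taylor and Zanetti (2021) from undirected graphs to directed, stochastic dynamics. Lemma 1 adapts the path method of Diaconis and Stroock (1991) to the numerical radius. The gain from memory resembles the gain from lifting a Markov chain (Chen, Lovász and Pak, 1999). In MDPs, Tarbouriech and Lazaric (2019) give a heuristic for improving the mixing of a target occupancy measure, and Boone (2025) approximates occupancy measures using a covering policy.

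**Learning from one trajectory.** Lee, Ryu and Aggarwal (2026) obtain $\tilde O(\varepsilon^{-2})$ under a fixed behavior policy. That is faster than Theorem 4 when only the final recommendation matters. In Theorem 4 the behavior itself becomes near-optimal, and by the end explores for only an $O(\varepsilon)$ fraction of the time. Its proof uses an extremal seminorm, as do Chen, Chen, Si and Wang (2026).

## 7 Discussion and Limitations

Theorem 1 is a worst case over rewards, so a state-wise regularizer may still work well on a given task. Theorem 3 fixes $\beta$ and lets the state space grow with $1/\varepsilon$. It does not settle the dependence on $\beta$ or exclude better bounds for small state spaces.

The horizon in (2) is no shorter than the horizon $H/\varepsilon$ of the discounted reduction (Wang et al., 2022). The benefit over discounting is that the executed policy also mixes and explores.

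Algorithm 1 needs upper bounds on $m/\beta$ and $H$. Its constants are large, and we do not claim that its sample complexity is optimal. For stationary policies, Lemma 1 bounds $t_{\rm mix}$ with an extra factor logarithmic in $1/\min\bar d$. We do not know whether that factor is needed.

## References

- P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.
- F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- Z. Chen, Z. Chen, N. Si and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.
- W. Dabney, G. Ostrovski and A. Barreto. Temporally-extended $\epsilon$-greedy exploration. *ICLR*, 2021.
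- C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. *ICML*, 2022.
- P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1991.
- E. Even-Dar, S. Kakade and Y. Mansour. Reinforcement learning in POMDPs without resets. *IJCAI*, 2005.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- W. Jeon et al. Regularized inverse reinforcement learning. *ICLR*, 2021.
- J. Lee, M. Bravo and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. *ICML*, 2025.
- J. Lee, E. Ryu and V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.
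- P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. *Proc. ACM Meas. Anal. Comput. Syst.*, 2026.
- S. Olesker-Taylor and L. Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.
- C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal*, 1966.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- S. Roch. *Modern Discrete Probability*. Cambridge University Press, 2024.
- J. Roger, S. Bodmer, J. Qian and B. Riviere. Mixing regularization for average-reward $Q$-learning and $Q$-planning. arXiv:2610.14988, 2026.
- L. Shani, Y. Efroni and S. Mannor. Exploration conscious reinforcement learning revisited. *ICML*, 2019.
- J. Tarbouriech and A. Lazaric. Active exploration in Markov decision processes. *AISTATS*, 2019.
- J. Wang, M. Wang and L. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
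- M. Wołczyk et al. Fine-tuning reinforcement learning models is secretly a forgetting mitigation problem. *ICML*, 2024.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $Q^\circ$ solve the regularized equation for the zero reward, so that $Q^\circ+\rho_\Omega(0)\mathbf 1=P\,\Omega^*(Q^\circ)$. For $q\in\mathbb R^{\mathcal A}$ define

$$\phi_s(q)=\Omega_s^*(Q^\circ_s+q)-\Omega_s^*(Q^\circ_s).$$

This function is differentiable and commutes with the addition of constants. By monotonicity of $\Omega_s^*$, it satisfies $\min q\le\phi_s(q)\le\max q$.

*Step 1: a family of solved problems.* Let $g$ be a table whose rows have span at most $1/2$. Put $r_g(s,a)=g(s,a)-\phi_s(g_s)$, so that $|r_g|\le1/2$. The table $Q=Q^\circ+r_g$ has $\Omega^*(Q)=\Omega^*(Q^\circ)$. Hence

$$r_g+P\,\Omega^*(Q)=Q+\rho_\Omega(0)\mathbf 1 .$$

Thus $\rho_\Omega(r_g)=\rho_\Omega(0)$, and $s\mapsto\nabla\phi_s(g_s)$ is a regularized optimal policy for $r_g$. Adding $1/2$ to the reward shifts both gains equally, so the bias assumption gives

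$$\rho^*(r_g)\le\varepsilon.\tag{3}$$

*Step 2: the bias at one state.* Fix $s$ and $q$ with $\|q\|_{\rm sp}\le1/2$. Let $g$ have row $q$ at $s$ and vanish elsewhere. Then $r_g$ vanishes outside $s$, and its largest entry at $s$ is $\max q-\phi_s(q)\ge0$.

Consider the policy that takes this action at $s$ and returns to $s$ as fast as possible. Its mean return time is at most $D+1$. By (3),

$$\max q-\phi_s(q)\le(D+1)\varepsilon.\tag{4}$$

*Step 3: realizing $\pi$.* The function $G(q)=\phi_s(q)-\langle\pi_s,q\rangle$ is defined on $\mathbb R^{\mathcal A}$ modulo constants, where the ball $\|q\|_{\rm sp}\le1/2$ is compact. We have $G(0)=0$. On the boundary of the ball, (4) gives

$$G(q)\ge\max q-\langle\pi_s,q\rangle-(D+1)\varepsilon\ge\tfrac12\min_a\pi(a|s)-(D+1)\varepsilon>0 .$$

So $G$ has an interior minimizer $g_s$, at which $\nabla\phi_s(g_s)=\pi_s$. Assemble these rows into a table $g$. By Step 1, $\pi$ is a regularized optimal policy for the reward $r_g+\frac12\in[0,1]$.

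*Step 4: uniqueness.* Let $Q$ be the solution just constructed and $Q'$ any other solution. Their gains agree, so convexity of $\Omega_s^*$ gives $Q'-Q\ge K_\pi(Q'-Q)$, where $K_\pi$ is the state–action kernel of $\pi$. This kernel is irreducible. By the minimum principle, $Q'-Q$ is constant. ∎

**Remark A.1 (Bias measured by performance).** Suppose that for every reward in $[0,1]$ some regularized optimal policy is $\varepsilon$-optimal, where $\varepsilon\le1$. Then $\operatorname{bias}(\Omega)\le\varepsilon(1+\log(1/\varepsilon))$.

To see this, let $d_t$ be a stationary law of that policy for the reward $tr$, with $0<t\le1$. Evaluating the same policy at $t'r$ shows that $\langle d_t,r\rangle$ is a subgradient of the Lipschitz function $t\mapsto\rho_\Omega(tr)$. This subgradient is at least $\rho^*(r)-\min\{1,\varepsilon/t\}$. Integrating over $t$ gives the claim.

### A.2 Proof of Corollary 1

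Let $n=m-1$. The states $(\pm,k)$, $1\le k\le n$, form two ladders. The action *fall* leads to level $1$ of the current ladder. The action *up* increases the level by one, except at level $n$, where it jumps to a uniformly random state. Let $\mu(\text{fall}|s)=1/(2n)$.

*The reference policy mixes.* With probability at least $1/2$, the $n$ actions after the first are all *up*. In that case a jump occurs, and just after the first jump the state is uniform. The measure $\psi(\pm,k)=k/(2n^2)$ is invariant under *up* and lies below the uniform law. The final state therefore has law at least $\psi$. Since $\psi$ has mass at least $1/2$, Assumption 1 holds with $\beta=1/4$ and $\nu\propto\psi$.

*The diameter is small.* A climb takes at most $n$ steps and lands on a prescribed ladder with probability $1/2$. At most $n$ further steps reach any state of that ladder. So $D\le3n$ and $D+1\le3m$.

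*A slow policy.* Let $\theta=7m\varepsilon\le1/2$ and $\pi(\text{up}|s)=\theta$. By Theorem 1, $\pi$ is the regularized optimal policy for some reward. On functions of the form $f(\pm,k)=\pm v(k)$, the kernel $P_\pi$ acts as the nonnegative matrix

$$(Mv)(k)=\theta v(k+1)+(1-\theta)v(1),\qquad v(n+1):=0 .$$

Take $v(k)=1-\theta^{n+1-k}$, which is at least $1-\theta$ for $k\le n$. Then

$$Mv=v-(1-\theta)\theta^n\mathbf 1\ge(1-\theta^n)v .$$

So $M$ has spectral radius at least $1-\theta^n$, and $t_{\rm rel}(P_\pi)\ge\theta^{-n}$.

Finally, let $x$ be the stationary frequency of jumps, and extend $v$ equally to both ladders. Its expected increment in stationarity is zero. Hence $x\cdot\frac1n\sum_kv(k)=(1-\theta)\theta^n$, which gives $x\le\theta^n$. ∎

### A.3 Proof of Lemma 1

Write $K=P_{\pi_d}$. Let $f$ be a complex function with mean zero and norm one in $L^2(\bar d)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ such that

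$$\mathcal E:=\sum_{s,a,s'}d(s,a)P(s'|s,a)\,|f(s')-\zeta f(s)|^2=2-2\,|\langle f,Kf\rangle_{L^2(\bar d)}| .$$

Let $(X_k)$ follow $P_\mu$ from $X_0\sim\bar d$. The hypothesis, followed by telescoping and Cauchy–Schwarz, gives

$$\mathcal E\ge\kappa\sum_{k<m}\mathbb E|f(X_{k+1})-\zeta f(X_k)|^2\ge\frac\kappa m\,\mathbb E|f(X_m)-\zeta^mf(X_0)|^2 .\tag{5}$$

The law of $(X_0,X_m)$ at $(x,y)$ is at least $\beta\bar d(x)\nu(y)$. For each $y$,

$$\sum_x\bar d(x)\,|f(y)-\zeta^mf(x)|^2=|f(y)|^2+1\ge1 .$$

Hence $\mathcal E\ge\kappa\beta/m$.

The mean-zero functions form a $K$-invariant subspace. We have shown that on this subspace the numerical radius $w(K)=\sup_{\|f\|=1}|\langle f,Kf\rangle|$ is at most $1-\kappa\beta/(2m)$. The numerical radius bounds the spectral radius, which gives the first claim. The second follows from $\|A\|\le2w(A)$ and Berger's power inequality $w(A^n)\le w(A)^n$, valid for every operator on a complex Hilbert space (Pearcy, 1966). ∎

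### A.4 Proof of Theorem 2

The next two lemmas do not use the minorization in Assumption 1.

**Lemma A.1 (Projection).** The state–action marginals of the stationary laws of floored controllers form exactly the set $\mathcal D_{\gamma,\ell}$.

*Proof.* Split such a law according to the bit, as $d^0\ge0$ and $d^1=x\otimes\mu$, and put $d=d^0+d^1$. Stationarity consists of one balance equation for each value of the bit. Their sum is $\bar d=dP$. Given this, the equation for bit $1$ reads

$$x=\lambda xP_\mu+\frac\gamma\ell\,\bar d,$$

whose only solution is $x=\gamma\bar dR$. Thus $d\in\mathcal D_{\gamma,\ell}$.

Conversely, for $d\in\mathcal D_{\gamma,\ell}$, the choices $x=\gamma\bar dR$ and $d^0=d-x\otimes\mu\ge0$ satisfy both equations. Normalizing the rows of $d^0$ gives the policy for bit $0$, with an arbitrary choice on zero rows. ∎

**Lemma A.2 (Cost of the floor).** Let $\pi$ be deterministic. Suppose that $(r+Pv)(s,\pi(s))-v(s)\ge\rho^*-\xi$ for all $s$, where $\xi\ge0$. Then every stationary law of the floored controller built on $\pi$ has average reward at least $\rho^*-\xi-\gamma(1+\|v\|_{\rm sp}/\ell)$.

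*Proof.* Assume $\min v=0$. In stationarity,

$$\rho^*-\mathbb Er_t=\mathbb E[\rho^*-r_t+v(s_t)-v(s_{t+1})].$$

The event $b_t=0$ contributes at most $\xi$. After a time shift in the last term, the event $b_t=1$ contributes

$$\mathbb E[b_t(\rho^*-r_t)]+\mathbb E[(b_t-b_{t-1})v(s_t)]\le\gamma+\|v\|_{\rm sp}\,\mathbb P(b_{t-1}=0,b_t=1).$$

The last probability is at most $\gamma/\ell$. ∎

We now prove the theorem. Since $\ell\ge2m$, we have $\lambda^m\ge1/2$.

*(i)* The difference $\max q-\max q'$ is a convex combination of the entries of $q-q'$. Therefore

$$\mathcal T_{\gamma,\ell}^{2m}Q-\mathcal T_{\gamma,\ell}^{2m}Q'=K_1\cdots K_{2m}(Q-Q'),$$

where each $K_t$ is the kernel of a floored controller on triples $(s,a,b)$. Run this chain from any initial triple. Let $\omega$ record the times and values of the refreshes at steps $1,\dots,2m$.

For $1\le u\le m$, let $E_u$ be the event that the bit is refreshed to $1$ at time $u$ and is not refreshed at times $u+1,\dots,u+m$. These events are disjoint. Each has probability $\gamma\lambda^m/\ell\ge\gamma/(2\ell)$.

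Condition on some $\omega\in E_u$. The actions at times $u,\dots,u+m$ are drawn from $\mu$, so $(s_{u+m},a_{u+m})$ has law at least $\beta\eta$. All bits from time $u$ onward are determined by $\omega$. The final law thus dominates $\beta$ times a probability measure that depends only on $\omega$.

Averaging over $\omega$, the rows of $K_1\cdots K_{2m}$ share a common component of mass at least $\theta=\beta\gamma m/(2\ell)\le1/4$. This proves the contraction. Taking all $K_t$ equal gives $t_{\rm mix}\le2m\lceil\theta^{-1}\log4\rceil\le4m/\theta$.

*(ii)* With probability $1-\lambda^{n-m}\ge1/2$, a refresh occurs at one of the times $t+1,\dots,t+n-m$. So $b_{t+n-m}=1$ with probability at least $\gamma/2$. With further probability at least $1/2$, no refresh occurs in the next $m$ steps. In that case $(s_{t+n},a_{t+n})$ has law at least $\beta\eta$.

*(iii)* The terms $k\ge m$ of $R$ give $\bar dR\ge\lambda^m\beta\nu$, so $d\ge\beta\gamma\eta/2$. The terms $k<m$ give the hypothesis of Lemma 1 with $\kappa=\gamma/(2\ell)$.

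*(iv)* Existence and uniqueness follow from (i) and Banach's theorem on tables modulo constants. For the kernel $K$ of any floored controller, the solution satisfies $Q+\rho_{\gamma,\ell}\mathbf 1\ge r+KQ$, with equality for the greedy one. Integrating against stationary laws and using Lemma A.1 gives the formula for $\rho_{\gamma,\ell}$. The lower bound is Lemma A.2 with $v=h$ and $\xi=0$. ∎

### A.5 Proof of Theorem 3

*The MDP.* Let $L=\lfloor(m-1)/2\rfloor\ge m/4$, $q=L/\max\{L,H\}$ and $n=\lceil L(L+H)/\varepsilon\rceil$. The states form a tree with a hub at level $L$ and $n$ spokes. Each spoke has one state at each level $0,\dots,L-1$.

- The action *up* has reward $0$. It raises the level by one, and at the hub it stays put.
- The action *down* at level $0$ stays put and has reward $1$.
- At a higher level, *down* has reward $1-qH/L$. It lowers the level by one with probability $q$ and otherwise stays put. From the hub it enters a uniformly random spoke.

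The optimality equation is solved by $\rho^*=1$ and $h=-iH/L$ at level $i$. The gap of *down* is zero. The gap of *up* is $1+H/L$ on the spokes and $1$ at the hub.

Let $\mu(\text{down}|s)=1/(2m)$. From any state, $m-1\ge2L$ steps of $\mu$ end at the hub with probability at least $1/2$. They also end at any given state with positive probability, by climbing, waiting and descending. So Assumption 1 holds with $\beta=1/2$.

*Stationary flows.* Consider an $\varepsilon$-optimal controller with a unique stationary law. Let $F_{j,i}$ be the frequency of *up* at level $i$ of spoke $j$. By (1),

$$\sum_{j,i}F_{j,i}\le\varepsilon':=\frac{\varepsilon L}{L+H},$$

and *up* has total frequency at most $\varepsilon$. The flows across each edge of the tree balance, so *down* is played above level $0$ with frequency $\sum_{j,i}F_{j,i}/q\le\varepsilon$.

Let $w_j$ be the mass of spoke $j$ and $u_j$ the mass of its level-$0$ state. Then $\sum_ju_j\ge1-2\varepsilon\ge1/2$. Consequently one of the following holds.

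- **Case A.** Some spoke has $w_j>1/2$.
- **Case B.** Some spoke has $w_j\le1/2$, $u_j>0$ and $\sum_iF_{j,i}\le2\varepsilon'u_j$.

*(i)* We may assume $t_{\rm mix}<\infty$, so that the stationary law is unique.

In Case A, start at the hub. Spoke $j$ is entered with probability at most $1/n$ per step, and it must have probability at least $1/4$ at time $t_{\rm mix}$. So $t_{\rm mix}\ge n/4$.

In Case B, choose $i$ with $F_{j,i}\le2\varepsilon'u_j/L$. Let $Z$ consist of levels $0,\dots,i$ of spoke $j$. Start from the stationary law conditioned on the state being in $Z$. The probability of leaving $Z$ within $t$ steps is at most $tF_{j,i}/u_j$, and it must reach $1/4$ at $t=t_{\rm mix}$.

In both cases $t_{\rm mix}\ge(L+H)/(8\varepsilon)$, and $L\ge m/4$ gives the claim.

*(ii)* First let $\pi$ have full support. Then $P_\pi$ is an irreducible nearest-neighbor chain on a tree, so it is reversible. For every nonconstant $f$,

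$$\frac1{t_{\rm rel}}\le\frac{\sum_{j,i}F_{j,i}\,(f(j,i+1)-f(j,i))^2}{\operatorname{Var}(f)},$$

where $(j,L)$ denotes the hub.

In Case A, let $f$ be the indicator of spoke $j$. The numerator is at most $(1-w_j)/n$ and the variance is $w_j(1-w_j)$. So $t_{\rm rel}\ge n/2$.

In Case B, let $f(j,i)=1-i/L$ on spoke $j$ and $f=0$ elsewhere. The numerator is at most $2\varepsilon'u_j/L^2$. The variance is at least $\mathbb P(f=1)\mathbb P(f=0)\ge u_j/2$.

In both cases $t_{\rm rel}\ge L(L+H)/(4\varepsilon)\ge m(m+H)/(64\varepsilon)$.

For a general $\pi$ with $t_{\rm rel}<\infty$, the stationary law is unique. The gain and the eigenvalues of $(1-t)\pi+t\mu$ therefore converge to those of $\pi$ as $t\downarrow0$. Apply the argument to these policies, with $\varepsilon+o(1)$ in place of $\varepsilon$, and pass to the limit. ∎

## B Proof for Section 4

In this appendix $\|\cdot\|$ is the span seminorm, $t_\mu=m/\beta$, and $V_0=0$. For a pair $v=(v^0,v^1)$ of state functions,

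$$(\Gamma_jv)^b=\lambda v^b+\frac1\ell v^0+\frac4{n_j}(v^1-v^0).\tag{6}$$

Summing the updates gives

$$Q_{j+1}^b=r+PU_j^b+M_j^b,\qquad M_j^b=\sum_{i=1}^j(\widehat P_i-P)z_i^b .\tag{7}$$

*Step 1: a one-step contraction.* Define $|y|_*=\sup_{k\ge0}e^{k/t_\mu}\|P_\mu^ky\|$. Since $\|P_\mu^ky\|\le(1-\beta)^{\lfloor k/m\rfloor}\|y\|$, we have

$$\|y\|\le|y|_*\le3\|y\|,\qquad|P_\mu y|_*\le\Big(1-\frac1{2t_\mu}\Big)|y|_* .\tag{8}$$

On pairs, define the seminorms

$$N(v)=\max\{\|v^0\|,\,2|v^1|_*\},\qquad N'(v)=\max\{\|v^0\|,\,2(1-7/\ell)|v^1|_*\}.$$

Both lie between $\max_b\|v^b\|$ and $6\max_b\|v^b\|$, because $\ell\ge20$.

By (6), $\|(\Gamma_jv)^0\|\le(1-4/n_j)N(v)+(2/n_j)N(v)$. Also $|(\Gamma_jv)^1|_*\le|v^1|_*+3\|v^0\|/\ell\le(1+6/\ell)N(v)/2$. Since $(1-7/\ell)(1+6/\ell)\le1-1/\ell\le1-2/n_j$, we obtain

$$N'(\Gamma_jv)\le(1-2/n_j)\,N(v).\tag{9}$$

*Step 2: the good event.* The vector $z_j$ is known at the start of epoch $j$. Each retained successor of $(s,a)$ has law $P(\cdot|s,a)$ given the past. We use the maximal Azuma–Hoeffding inequality (Roch, 2024, Theorem 3.2.1): a martingale started at zero, whose increments lie in predictable intervals of lengths $c_k$, reaches absolute value $u$ with probability at most $2\exp(-2u^2/\sum c_k^2)$.

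First, $J\ge t_\mu^2$ implies $B_j\ge800\,t_\mu^2\iota$. Apply the inequality to each entry, conditionally on the start of the epoch, with $u=\|z_j^1\|/(40t_\mu)$. Except with probability $2J|\mathcal S||\mathcal A|e^{-\iota}$,

$$\|(\widehat P_j-P)z_j^1\|\le\frac{\|z_j^1\|}{20t_\mu}\qquad(j\le J).\tag{10}$$

Second, let $\widetilde M_j^b$ be the sum in (7) restricted to the epochs $i$ with $N'(z_i)\le C_0\ell/n_i$. Each of its entries is a martingale over the retained samples, and

$$\sum_k c_k^2\le\sum_{i\le J}\frac{C_0^2\ell^2}{n_i^2B_i}\le\frac{\ell^2}{2\iota^2n_J^2}\sum_{i\le J}\frac1{n_i}\le\frac{\ell^2}{2\iota n_J^2}.$$

Take $u=\ell/(2n_J)$. Except with probability $4|\mathcal S||\mathcal A|e^{-\iota}$,

$$\|\widetilde M_j^b\|\le\ell/n_J\qquad(j\le J,\ b\in\{0,1\}).\tag{11}$$

Third, inspect epoch $j$ every $\lceil m+\ell\rceil$ steps, continuing its controller past the end of the epoch if necessary. By Theorem 2(ii), each inspection finds a given pair with conditional probability at least $q_j=\beta\ell\eta_{\min}/n_j$. By the Chernoff bound, $\lceil8B_j/q_j\rceil$ inspections give fewer than $B_j$ visits with probability at most $e^{-B_j}\le e^{-\iota}$. So, except with probability $J|\mathcal S||\mathcal A|e^{-\iota}$, every epoch has length $O(\iota^2n_J^2/(\beta\eta_{\min}))$.

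The three failure probabilities sum to at most $\delta$. We work on the remaining event, where claim (ii) holds.

*Step 3: a comparison pair.* Let $r_\mu(s)=\langle\mu_s,r_s\rangle$, and let $g$ solve

$$g=r_\mu-\rho^*\mathbf 1+P_\mu(\lambda g+h/\ell).$$

Summing the geometric series gives $\|g\|\le\ell+H\le2\ell$, so $\|g-h\|\le3\ell$. Put $V^\circ=(h,g)$ and $U^\circ=(h,\lambda g+h/\ell)$. The pair of tables $r+PU^\circ$ has values $V^\circ+\rho^*\mathbf 1$.

Let $E_j=N(V_j-V^\circ)$, so that $E_0\le12\ell$. By (6),

$$U_j-U^\circ=\Gamma_j(V_j-V^\circ)+\frac4{n_j}(g-h,\,g-h).$$

Combining this with (7), (8) and (9) gives

$$E_{j+1}\le N'(U_j-U^\circ)+6\max_b\|M_j^b\|\le\Big(1-\frac2{n_j}\Big)E_j+\frac{72\ell}{n_j}+6\max_b\|M_j^b\|.\tag{12}$$

Whenever $E_j\le39\ell$, we have $\|V_j^0\|\le40\ell$ and $\|V_j^1-V_j^0\|\le\frac32E_j+3\ell\le62\ell$.

*Step 4: induction.* We show that for $1\le j\le J$,

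$$E_j\le39\ell,\qquad N(V_j-V_{j-1})\le\frac{C_0\ell}{n_{j-1}},\qquad N'(z_j)\le\frac{C_0\ell}{n_j}.\tag{13}$$

For $j=1$, the first bound follows from (12) with $M_0=0$. The second holds because $N(V_1)\le6$.

The third bound at index $j$ follows from the second at $j$ and the first at $j-1$. Indeed, $z_j=\Gamma_j(V_j-V_{j-1})+(\Gamma_j-\Gamma_{j-1})V_{j-1}$. By (6) and (9),

$$N'(z_j)\le\frac{n_j-2}{n_j}\cdot\frac{C_0\ell}{n_{j-1}}+\frac{6\cdot4\cdot62\,\ell}{n_jn_{j-1}}\le\frac{C_0\ell}{n_j}.$$

Now assume (13) up to index $j$. Then $M_j=\widetilde M_j$, so (11) and (12) give $E_{j+1}\le(1-2/n_j)\,39\ell+78\ell/n_j=39\ell$.

The matrix $\widehat P_j$ is stochastic, so $\|V_{j+1}^0-V_j^0\|\le\|z_j^0\|$. By (8) and (10),

$$|V_{j+1}^1-V_j^1|_*\le\Big(1-\frac1{2t_\mu}+\frac3{20t_\mu}\Big)|z_j^1|_*\le\Big(1-\frac7\ell\Big)|z_j^1|_* .$$

Hence $N(V_{j+1}-V_j)\le N'(z_j)\le C_0\ell/n_j$, which completes the induction.

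*Step 5: performance.* Let $e=r+PV_j^0-Q_j^0$ be the unregularized Bellman residual. By (6) and (7),

$$e=P\Big(V_j^0-V_{j-1}^0-\frac4{n_{j-1}}(V_{j-1}^1-V_{j-1}^0)\Big)-M_{j-1}^0 .$$

So $\|e\|\le(1500+248+1)\ell/n_{j-1}\le1749\,\ell/j$.

For $d\in\mathcal D$ we have $\langle d,r\rangle=\langle d,e\rangle+\langle d,Q_j^0\rangle-\langle\bar d,V_j^0\rangle\le\max e$. Hence $\rho^*\le\max e$, and for every $s$,

$$(r+PV_j^0)(s,\pi_j(s))-V_j^0(s)=e(s,\pi_j(s))\ge\rho^*-\|e\| .$$

Summing along trajectories shows that $\pi_j$ is $\|e\|$-optimal. By Lemma A.2, the controller of epoch $j$ loses at most $\|e\|+41\gamma_j\le2000\,\ell/j$. This proves (i). The final statement follows with $J=\lceil2000\,\ell/\varepsilon\rceil$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

Let $\pi$ be a critical point, with gain $\rho^\pi$ and relative values $h^\pi$. Its advantage is $A(s,a)=(r+Ph^\pi)(s,a)-h^\pi(s)-\rho^\pi$. By the policy gradient formula, the derivative of $F_\tau$ in the softmax logit of $(s,a)$ is

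$$d_\pi(s,a)A(s,a)+\tau\bar d_\mu(s)\big(\mu(a|s)-\pi(a|s)\big).$$

Put $w(s,a)=d_\pi(s,a)/d_\mu(s,a)$ and $w(s)=\bar d_\pi(s)/\bar d_\mu(s)$. Setting the derivative to zero gives $A(s,a)=\tau\big(1/w(s)-1/w(s,a)\big)$.

Let $(s_t,a_t)$ be the stationary chain of $\mu$. Since $\mathbb EA(s_0,a_0)=\rho^\mu-\rho^\pi\ge-1$,

$$\mathbb E\frac1{w(s_0,a_0)}-\mathbb E\frac1{w(s_i)}\le\frac1\tau\qquad(i=0,1).\tag{14}$$

We also have $\mathbb E[w(s_0,a_0)\mid s_i]=w(s_i)$. For $i=0$ this follows from the definitions, and for $i=1$ it is the balance equation $\bar d_\pi=d_\pi P$.

For a positive random variable $W$ with mean $w$, Jensen's inequality gives

$$\mathbb E W^{-1}-w^{-1}-\mathbb E\big(W^{-1/2}-w^{-1/2}\big)^2=2w^{-1/2}\big(\mathbb EW^{-1/2}-w^{-1/2}\big)\ge0 .$$

Apply this conditionally on $s_i$, and put $\varphi=w^{-1/2}$. Then (14) gives $\|\varphi(s_0,a_0)-\varphi(s_i)\|_{L^2}\le\tau^{-1/2}$ for $i=0,1$. By stationarity and the triangle inequality,

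$$\|\varphi(s_0,a_0)-\varphi(s_m)\|_{L^2}\le(2m-1)\,\tau^{-1/2}.$$

Some state $y$ has $w(y)\ge1$, that is, $\varphi(y)\le1$. Assumption 1 gives $d_\mu\ge\alpha$, and so for every pair $(s,a)$ the event $\{(s_0,a_0)=(s,a),\ s_m=y\}$ has probability at least $\alpha^2$. Therefore

$$\varphi(s,a)\le1+\frac{2m-1}{\alpha\sqrt\tau}\le\frac{2m}{\alpha\sqrt\tau},$$

which is the lower bound on $d_\pi$. Next, $\sum_{k<m}(\bar d_\pi P_\mu^k)\otimes\mu\le m\,d_\mu/\alpha$. Lemma 1 thus applies with $\kappa=\tau\alpha^3/(4m^3)$ and gives the bound on $t_{\rm rel}$.

The penalty tends to infinity at the boundary of the policy set, so a maximizer exists. Compare it with $(1-\gamma)\pi^*+\gamma\mu$, where $\pi^*$ plays zero-gap actions and $\gamma=\tau/(1+H)$. By (1), this policy has gain at least $\rho^*-\tau$. Its penalty is at most $\tau\log(1/\gamma)$. The penalty of the maximizer is nonnegative, so its gain is at least $\rho^*-\tau-\tau\log(1/\gamma)$. ∎

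### C.2 Proof of Corollary 2

Fix a state $o$ and let $n=\lceil4D\rceil\le5D$. By Markov's inequality, the fastest policy for reaching $o$ does so within $n$ steps with probability at least $3/4$, from every state. A small full-support perturbation $\mu$ does so with probability at least $1/2$. Use this $\mu$ in Definition 1, with $\ell=2n$ and $\gamma=\varepsilon/2$.

For every reward in $[0,1]$, Lemmas A.1 and A.2 with $H\le D\le\ell$ give

$$\max_{d'\in\mathcal D_{\gamma,\ell}}\langle d',r\rangle\ge\rho^*(r)-\varepsilon\ge\langle d,r\rangle-\varepsilon .$$

By the minimax theorem, a single $d'\in\mathcal D_{\gamma,\ell}$ satisfies $\|d-d'\|_{\rm TV}=\max_r\langle d-d',r\rangle\le\varepsilon$. It is positive because $P_\mu$ is irreducible.

The measure $d'$ satisfies the domination hypothesis of Lemma 1 with $n$ in place of $m$ and $\kappa=\gamma/(2\ell)=\varepsilon/(8n)$. Let $f$ be a mean-zero eigenfunction of $P_{\pi_{d'}}$ of norm one in $L^2(\bar d')$, with eigenvalue $\chi$. Use the first inequality in (5) with $\zeta=1$, and telescope only until $(X_k)$ hits $o$. This gives

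$$2-2\operatorname{Re}\chi\ge\frac\kappa n\,\mathbb E\big[|f(o)-f(X_0)|^2;\ o\text{ is hit by time }n\big]\ge\frac\kappa{2n}.$$

Since $|\chi|\le1$, it follows that $|(1+\chi)/2|^2\le1-\kappa/(8n)$. The lazy chain therefore has $t_{\rm rel}\le16n/\kappa=128n^2/\varepsilon\le3200D^2/\varepsilon$. ∎
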